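# WHEN AN UNRESTRICTED MCPC DECODER COPIES ITS TRAINING SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo predictive coding (MCPC) trains a generative model by Langevin inference and Hebbian learning. A linear MCPC decoder stops fitting sampling noise past a critical data size $N^\star$, but a linear decoder cannot copy an example. We show that the same size governs copying by an unrestricted nonlinear decoder. We take inference at equilibrium with noise level $\theta\ge1$, where $\theta=1$ is exact sampling. The data are any signal plus standard Gaussian noise in high dimension $n$. For fixed $\theta>1$ and data size a constant factor below $N^\star=n/(\sqrt\theta-1)^2$, every local minimum of the loss generates nothing but training examples. Training the readout of a wide, high-gain softmax network ends in copying from almost every start. The constant is sharp for separated Gaussian classes, class by class. Under exact sampling, copying is forced up to size $n^2$, within a logarithm. Conversely, fix $\theta>1$, a bounded signal of fixed rank and a small initialization. With at least $n^{1+\epsilon}$ and subexponentially many examples, training never copies and the gap between training and held-out loss vanishes uniformly in time. Yet every global minimizer still copies. Discretized and finite chains are not covered.

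## 1 INTRODUCTION

A predictive coder explains an observation by a latent cause and a top-down decoder. MCPC (Oliviers et al., 2024) samples the cause by Langevin dynamics and updates the decoder by a Hebbian rule averaged over the samples. Anonymous (2027) showed that for a linear decoder the spread of the samples acts as a ridge. The ridge puts a threshold on the data spectrum. Past a data size $N^\star$, every direction created by the finite sample falls below that threshold.

Memorization there means a distortion of the learned covariance. The larger concern about generative models is that they return their training examples (Carlini et al., 2023). That requires a nonlinear decoder, which the linear theory does not reach. The global optimum suggests a bleak answer, since with an unrestricted decoder it copies at every subexponential data size. We study the local optima and the training dynamics, and find much smaller thresholds. We produce the ridge by raising the sampler's noise level, where Anonymous (2027) obtain it from the step size.

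**Three questions.**

**Q1** When must a nonlinear decoder copy its training set? (§§3.2–3.5)

**Q2** Can training avoid copying forever, although the global optimum copies? (§3.6)

**Q3** How much data does the sampler's ridge save over exact inference? (§3.7)

**The idea.** At a local minimum, each output of the decoder is a weighted average of training examples whose weighted covariance is at most $\theta I$. Below $N^\star$, a positive fraction of the noise directions have sample variance above $\theta$. Projected on those directions, all pairs of examples are too far apart to be averaged. Only single examples remain. With enough data and $\theta>1$, the ridge damps the noise directions, and we build a convex set of outputs that training cannot leave.

**Our contribution.** All results assume equilibrium inference and Gaussian observation noise.

(i) Below $N^\star$ every local minimum copies, for every signal distribution. Wide, high-gain softmax networks are trained into copying. The threshold is sharp for separated Gaussian classes (Q1).

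(ii) For fixed $\theta>1$, a bounded signal of fixed rank and a small start, $n^{1+\epsilon}$ examples prevent copying and overfitting at all training times, with no restriction on capacity (Q2).

(iii) For exact sampling the critical size is $n^2$, within a logarithm (Q3).

**Known, and new.** The covariance condition of Prop. 3.1 is the cluster-splitting criterion of deterministic annealing (Rose et al., 1990). Rezende and Viola (2018) derived the fixed-point equations of unrestricted decoders, described a copying fixed point and observed phase transitions in the temperature. Leave-one-out control of gradient trajectories is known from Ma et al. (2020). To our knowledge, the sharp copying threshold, the quadratic law for exact sampling and the guarantee for all training times are new. The last rests on a leave-one-out argument for an invariant set, so it needs no contraction of the signal dynamics.

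## 2 Model and Algorithm

### 2.1 A two-layer predictive coder with an unrestricted decoder

The training examples are

$$y_a=s_a+\xi_a\in\mathbb R^n,\qquad \xi_a\sim\mathcal N(0,I),\qquad a=1,\dots,N.$$

The noises are independent of each other and of the signals $s_a$. The signals are arbitrary unless stated otherwise, so they may come from any nonlinear generator. A decoder is any bounded measurable map $g:\mathbb R^m\to\mathbb R^n$ with $m\ge1$. The energy is $F(z;y)=\frac12|z|^2+\frac12|y-g(z)|^2$.

### 2.2 Sampled inference, and two ways to train

Inference follows $dz=-\nabla_zF\,dt+\sqrt{2\theta}\,dB$. Its equilibrium law for example $a$ is $q_a\propto e^{-F(z;y_a)/\theta}$, and this formula defines $q_a$ for nonsmooth $g$ too. Without input the latent has law $\mu=\mathcal N(0,\theta I)$. Put

$$Z_a=\int e^{-|y_a-g(z)|^2/2\theta}\,d\mu(z),\qquad \varphi_a(x)=\frac{e^{-|y_a-x|^2/2\theta}}{Z_a},\qquad L(g)=-\frac\theta N\sum_a\log Z_a. \tag{1}$$

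Then $dq_a=\varphi_a(g)\,d\mu$, and the expected Hebbian update descends $L$. The held-out loss $L_{\rm test}$ replaces the training average by the expectation over a fresh example.

For a linear decoder with posterior precision $H$, this sampler has ridge $\theta H^{-1}$ and spectral threshold $\theta$. The critical size of Anonymous (2027, Eq. 9) becomes

$$N^\star=\frac n{(\sqrt\theta-1)^2},\qquad N^\star=\infty\ \text{ at }\theta=1. \tag{2}$$

The *free flow* treats every value $g(z)$ as a weight,

$$\partial_tg(z)=\frac1N\sum_a\varphi_a(g(z))\,\big(y_a-g(z)\big). \tag{3}$$

This is a locally Lipschitz equation in the supremum norm. The values stay in any ball that contains the data and the initial values, so the solution exists for all time. A smooth decoder stays smooth.

The *network of width $M$ and gain $\beta$* is $g=W\psi(z)$ with $\psi(z)=\operatorname{softmax}(\beta(W_1z+b_1))\in\mathbb R^M$. The hidden layer is fixed so that each unit is the largest on a cell of $\mu$-mass $1/M$. Slabs along one latent coordinate will do. The readout follows the Hebbian flow

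$$\dot W=\frac MN\sum_a\mathbb E_{q_a}\big[(y_a-W\psi)\psi^\top\big]=-M\nabla_WL. \tag{4}$$

### 2.3 What copying and stability mean here

Let $\rho$ be the law of $g(z)$ for $z\sim\mu$. The *outputs* of $g$ are the points of the support of $\rho$. An output is a *copy* of $y_a$ if it lies within distance 1 of $y_a$. In our regimes distinct examples are at least $\sqrt n$ apart, so this is much stricter than the usual nearest-neighbour ratio test. The *copy fraction* is the $\rho$-mass of the copies.

A decoder is *stable* if it is a local minimum of $L$ in the supremum norm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The constants $c,C>0$ and the $o(1)$ terms are uniform over decoders, widths and times. We write $\gamma=n/N$ and $\ell=\log(nN)$.

## 3 THE ANALYSIS IN THE SPACE OF OUTPUTS

### 3.1 Three assumptions

(i) Inference is at equilibrium and learning follows the expected update. (ii) The observation noise is Gaussian. (iii) The decoder is unrestricted, or is the network of §2.2. The proofs are in App. A.

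### 3.2 Step one — a stable output is a tight average

Define

$$D(x)=\frac1N\sum_a\varphi_a(x),\qquad \pi_a(x)=\frac{\varphi_a(x)}{ND(x)}.$$

Call a probability vector $\pi$ on the examples *$\vartheta$-tight* if its mean $x=\sum_a\pi_ay_a$ satisfies

$$\sum_a\pi_a(y_a-x)(y_a-x)^\top\preceq\vartheta I.$$

**Proposition 3.1** (The stability condition, after Rose et al., 1990)**.** If $x$ is an output of a stable decoder, then $\pi(x)$ has mean $x$ and is $\theta$-tight.

The linear theory applies the threshold to the unweighted sample. A nonlinear decoder can reweight the sample differently at each output, so it might seem able to evade the threshold. The next step shows that it cannot.

### 3.3 Step two — which averages are tight

**Proposition 3.2** (Noise directions above the threshold leave only single examples)**.** Here the $\xi_a$ may have any common centred Gaussian law. Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $\frac1N\sum_a\xi_a\xi_a^\top$, and fix $2\le k\le\min(n,N)$. With probability at least $1-1/(nN)$ the following holds for all $\vartheta,\delta>0$. If

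$$c_k\big(1-6\sqrt{\ell/k}\big)\ge(1+\delta)\,\vartheta, \tag{5}$$

then the mean of every $\vartheta$-tight vector lies within $\sqrt{\vartheta/\delta}$ of a training example.

So it is enough that order $\log(nN)$ noise directions exceed the threshold by a constant factor.

### 3.4 Step three — when copying is forced

**Theorem 3.3** (Below the critical size, every stable decoder copies)**.** Fix $\epsilon\in(0,1)$. Let the signals be arbitrary, let $\theta\ge1$ be bounded as $n\to\infty$, and suppose

$$N\le(1-\epsilon)N^\star\qquad\text{and}\qquad N=o(n^2/\log n). \tag{6}$$

Then w.h.p. both statements hold.

**(i) Landscape.** Every output of every stable decoder is within $o(1)$ of a training example. Every stable decoder copies all but a fraction $o(1)$ of the examples.

**(ii) Training.** Take any width $M$ and any bounded set of initial weights. For every sufficiently large gain and Lebesgue-almost every start in that set, the flow (4) converges to a network with copy fraction at least

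$$1-\frac1n-C\,\frac NM\sqrt{1+\frac Nn}.$$

The required gain may depend on the data, the width and the set of starts.

For fixed $\theta>1$ the second condition in (6) is automatic, and width $M\gg N$ suffices. Just below $N^\star$, a linear decoder acquires a small amount of variance in a small fraction of the directions. At the same data size, a stable nonlinear decoder generates only training examples.

### 3.5 Step four — the thresholds are sharp

**Theorem 3.4** (Above the critical size, copying is no longer forced)**.**

**(i) Each class has its own threshold.** Fix $\theta>1$ and a number of classes $J\ge1$. Let $s_a$ be the centre of the class of example $a$, with centres at least $10\sqrt n$ apart. Let the class sizes satisfy $N_j/N^\star\to\alpha_j\in(0,\infty)\setminus\{1\}$. Then w.h.p.:

- every stable decoder copies all but a fraction $o(1)$ of each class with $\alpha_j<1$;
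- some stable decoder copies only those classes, and represents each class with $\alpha_j>1$ by one output within $n^{-2}$ of its sample mean.

**(ii) Exact sampling.** Let $\theta=1$, $s_a=0$, $N/n^2\to\infty$ and $\log N=o(n)$. For every $\epsilon>0$, w.h.p. some stable decoder has copy fraction at most $\epsilon$.

With one class, the least copy fraction of a stable decoder jumps from one to zero at $N^\star$. With several classes, the rare ones must be copied even when the common ones need not be.

### 3.6 Step five — when copying never begins

Let the $s_a$ be independent draws from a fixed law on the ball of radius $R\ge1$ in $\mathbb R^r$. Here $r$ and $R$ are fixed, and $\mathbb R^r$ is identified with a subspace $V\subset\mathbb R^n$ that the learning rule does not know. The law may be multimodal or supported on a curved set.

A start is *admissible* if each of its values has a component of norm at most $R$ in $V$ and at most $N^{-1/2}$ in $V^\perp$. For a network we ask this of each column of $W$. Every start whose values or columns have norm at most $N^{-1/2}$ is admissible.

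**Theorem 3.5** (With a ridge and nearly linear data, training never overfits)**.** Fix $\theta>1$ and $\epsilon>0$. Let $N\ge n^{1+\epsilon}$ and $\log N=o(n)$. Then w.h.p. the following holds from every admissible start, for the free flow and for the network of any width and sufficiently large gain.

**(i) No copies.** At all times, every output is within $o(1)$ of $V$ and at least $\sqrt n/2$ from every training example.

**(ii) No overfitting.** $\sup_{t\ge0}|L(g_t)-L_{\rm test}(g_t)|=o(1)$. Hence $L_{\rm test}(g_t)\le\min_{t'\le t}L_{\rm test}(g_{t'})+o(1)$ for all $t$.

**(iii) Variance above the threshold is learned.** If $M\ge N$, then from almost every admissible start the network converges to a limit with

$$\frac1N\sum_a\mathbb E_{q_a}\big[(y_a-g)(y_a-g)^\top\big]\preceq(\theta+o(1))I.$$

**(iv) The optimum copies.** Every output of every global minimizer of $L$ over all decoders is a copy.

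### 3.7 Step six — what the sampler's noise buys

**Corollary 3.6** (Any fixed excess of noise decides the outcome)**.** Take the signals of §3.6 with $n^{1+\epsilon}\le N=o(n^2/\log n)$, and a network of width $M\ge N^2$ and sufficiently large gain. W.h.p., for almost every start whose columns have norm at most $N^{-1/2}$:

- at $\theta=1$, training ends with copy fraction $1-o(1)$;
- at any fixed $\theta>1$, the copy fraction is zero at all times.

This is Thm. 3.3(ii) together with Thm. 3.5(i).

## 4 Related work, discussion and conclusions

**Related work.** Minimizing $L$ over all decoders is nonparametric maximum likelihood for a Gaussian location mixture. The structure of its global optimum has been studied from Lindsay (1983) to Han et al. (2026). The flow (3) is the Wasserstein flow of Yan et al. (2024), whose convergence theorems concern flows that also reweight the mixture. The loss $L$ is also the beta-VAE objective with weight $\theta$ and an optimal encoder, so our results apply to that model.

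The function $-\log D$ is a modern Hopfield energy with learned pattern weights. In such networks stored patterns remain attractors up to exponential load (Ramsauer et al., 2021; Lucibello and Mézard, 2024). Prop. 3.2 gives a condition under which every attractor is near a stored pattern, whatever the weights. Maillard and Goldt (2026) separate memorization from generalization in linear generative models.

**Relation to diffusion models.** For the exact empirical score, the copying transition is set by $\log N$ (Biroli et al., 2024; see also Hunt et al., 2026). Bonnaire et al. (2025) explain how trained networks avoid it during a window of training time. In Thm. 3.5 that window never closes, and the data size needed does not grow with capacity.

**Conclusions, answering Q1–Q3.** Under the assumptions of §3.1:

**A1.** Copying is forced below the linear theory's critical size, and this size is sharp for separated Gaussian classes.

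**A2.** For a bounded signal of fixed rank, a small start and $\theta>1$, nearly linear data keep training away from the copying optimum forever.

**A3.** A fixed ridge lowers the size below which copying is forced from about $n^2$ to order $n$.

**Recommendation.** The analysis suggests setting the sampler's threshold slightly above the noise variance of the data. It also suggests comparing $N^\star$ with the size of the rarest class.

**Limitations.** We prove nothing about the step-size ridge, finite chains or the Monte Carlo noise of the updates. The network has a fixed hidden layer, and we bound neither the required gain nor the time to copy. The constant in $N^\star$ is shown to be sharp only for separated Gaussian classes, and other signals may need more data. Thm. 3.5 needs a signal of fixed rank and size, and does not show that the signal law is recovered. For exact sampling a factor $\log n$ separates the two bounds.

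## A THE THEORY, DERIVED

### A.1 Results used

**(F1) Spectrum** (Marchenko and Pastur, 1967; Bai and Yin, 1988). Take standard Gaussian noise with $n\to\infty$ and $\gamma\to\gamma_0\in[0,\infty)$. The empirical law of $(\sqrt{c_j}-1)/\sqrt\gamma$ converges in probability to a law with upper edge 1. That law is weakly continuous in $\gamma_0$ and is a semicircle at $\gamma_0=0$. Also $\sqrt{c_1}\le1+\sqrt\gamma+o(1)$ w.h.p. (Vershynin, 2018, §7.3).

**(F2) Projections** (Dasgupta and Gupta, 2003). Let $\omega$ be uniform on the unit sphere of $\mathbb R^N$, and let $0<t<1$. Its projection on a fixed $d$-dimensional subspace has squared length below $(1-t)d/N$ with probability at most $e^{-dt^2/4}$.

**(F3) Weighted covariances.** Let $X_a\in\mathbb R^n$ be independent with bounded sub-Gaussian norm, let $|e_a|\le1$ be fixed, and let $N\ge n$. Then
$$\mathbb E\Big\|\frac1N\sum_ae_a\big(X_aX_a^\top-\mathbb EX_aX_a^\top\big)\Big\|\le C\sqrt\gamma.$$
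This is Bernstein's inequality on a net, as in Vershynin (2018, Thm. 4.6.1).

**(F4) Gaussian width** (Vershynin, 2018, Chs. 5 and 7). Let $\operatorname{gw}(K)=\mathbb E\sup_{h\in K}G\cdot h$ for standard Gaussian $G$. The width adds over Minkowski sums and Cartesian products, and is unchanged by convex hulls. By Sudakov–Fernique, a $\lambda$-Lipschitz map multiplies it by at most $\lambda$. The supremum exceeds $\operatorname{gw}(K)+t\sup_K|h|$ with probability at most $e^{-t^2/2}$. For symmetric $K$, $\sup_K|h|\le\sqrt{\pi/2}\,\operatorname{gw}(K)$.

**(F5) Log-concavity** (Brascamp and Lieb, 1976). A density proportional to $e^{-|u|^2/2-f(u)}$ with $f$ convex has covariance at most $I$.

**(F6) Gradient flows.** A bounded trajectory of the gradient flow of a real-analytic function converges (Łojasiewicz, 1984). For a $C^1$ map with invertible Jacobian, almost no point converges under iteration to a fixed point whose Jacobian has an eigenvalue of modulus above one (Lee et al., 2017, Thm. 2).

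### A.2 Stable outputs

*Proof of Proposition 3.1.* We show that an output $x$ is a local maximum of $D$. Suppose $D(x+v)>D(x)$ for some $v$ shorter than the radius on which $g$ is minimal. Then $D(\cdot+v)-D$ is bounded below by a positive number on a neighbourhood of $x$. The preimage of that neighbourhood has positive mass, and $\mu$ has no atoms. So it contains sets $E$ of arbitrarily small positive mass. By (1),

$$L(g+v\mathbf 1_E)-L(g)=-\theta\int_E\big(D(g+v)-D(g)\big)\,d\mu+O(\mu(E)^2).$$

This is negative for small $\mu(E)$, a contradiction. Hence $\nabla D(x)=0$ and $\nabla^2D(x)\preceq0$. The claim follows from

$$\nabla D=\frac D\theta\sum_a\pi_a(y_a-x),\qquad \nabla^2D=\frac D{\theta^2}\Big(\sum_a\pi_a(y_a-x)(y_a-x)^\top-\theta I\Big).\qquad\square$$

### A.3 Tight averages

Every $\vartheta$-tight vector with mean $x$ satisfies

$$\pi_a\,|y_a-x|^2\le\vartheta\,(1-\pi_a)\qquad\text{for all }a. \tag{7}$$

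This is trivial if $\pi_a=1$. Otherwise project on the direction of $y_a-x$. Example $a$ sits at $t=|y_a-x|$, and the others have conditional mean $-\pi_at/(1-\pi_a)$. So the variance is at least $\pi_at^2/(1-\pi_a)$.

*Proof of Proposition 3.2.* Let $\Xi$ have rows $\xi_a$. Let $v_j$ be the eigenvectors belonging to $c_j$, and let $P$ project on the first $k$. We may assume $c_k>0$ and $6\sqrt{\ell/k}<1$, since otherwise (5) fails.

**All pairs are separated.** The law of $\Xi$ is unchanged by left multiplication with an independent Haar orthogonal matrix. So, given the signals and $\Xi^\top\Xi$, for $a\ne b$,

$$P(\xi_a-\xi_b)\overset{d}{=}\sqrt{2N}\sum_{j\le k}\sqrt{c_j}\,\omega_jv_j,$$

with $\omega$ uniform on the unit sphere of $\mathbb R^N$. Put $d_j=v_j\cdot(s_a-s_b)/\sqrt{2Nc_j}$. In this representation

$$|P(y_a-y_b)|^2\ge2Nc_k\sum_{j\le k}(d_j+\omega_j)^2\ge2Nc_k|\Pi\omega|^2,$$

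where $\Pi$ projects on a $(k-1)$-dimensional subspace of the first $k$ coordinates orthogonal to $(d_j)$.

Apply (F2) with $t^2=12\ell/(k-1)$. Each pair fails with probability at most $(nN)^{-3}$, and $(1-t)(k-1)\ge k(1-6\sqrt{\ell/k})$. So with the stated probability, (5) implies

$$|P(y_a-y_b)|^2\ge2k(1+\delta)\vartheta\qquad\text{for all }a\ne b.$$

**One example is heavy.** For a $\vartheta$-tight $\pi$,

$$k\vartheta\ge\sum_a\pi_a|P(y_a-x)|^2=\frac12\sum_{a,b}\pi_a\pi_b|P(y_a-y_b)|^2\ge\Big(1-\sum_a\pi_a^2\Big)k(1+\delta)\vartheta.$$

Hence $\max_a\pi_a\ge\sum_a\pi_a^2\ge\delta/(1+\delta)$. Now (7) gives $|y_a-x|^2\le\vartheta/\delta$ for the heaviest $a$. $\square$

From here on the noise is standard.

**Lemma A.1** (A near copy is a copy)**.** Let $\log N=o(n)$ and let $\vartheta$ be bounded. W.h.p., every $\vartheta$-tight $\pi$ and every $a$ satisfy

$$1-\pi_a\le C\big(|x-y_a|+\sqrt\ell\big)/\sqrt n.$$

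So $|x-y_a|=o(\sqrt n)$ implies $\pi_a=1-o(1)$, and then $|x-y_a|=o(1)$ by (7).

*Proof.* W.h.p. $n/2\le|\xi_a|^2\le2n$ for all $a$. For $b\ne a$ the vector $y_b-s_a$ is independent of $\xi_a$. So w.h.p. $(y_b-s_a)\cdot\xi_a\le\sqrt{6\ell}\,|y_b-s_a|$ for all such pairs. Take the inner product of $x-y_a=\sum_{b\ne a}\pi_b(y_b-s_a-\xi_a)$ with $\xi_a$. This gives

$$(1-\pi_a)|\xi_a|^2\le|x-y_a||\xi_a|+\sqrt{6\ell}\sum_b\pi_b|y_b-s_a|.$$

By tightness and the triangle inequality, the last sum is at most $\sqrt{n\vartheta}+|x-y_a|+|\xi_a|$. $\square$

**Lemma A.2** (Tight vectors below the critical size)**.** Under the hypotheses of Thm. 3.3 there is $c>0$ such that, with $\delta=c(1+N/n)^{-1/2}$, the following holds w.h.p. Every $(1+\delta)\theta$-tight $\pi$ has an index $a$ with $\pi_a=1-o(1)$ and $|x-y_a|=o(1)$.

*Proof.* A tight vector stays tight when examples of weight zero are added. Since $\theta$ is bounded, we may therefore enlarge the sample until $\gamma$ is bounded, keeping (6). This changes $1+N/n$ by a bounded factor, and now $(1+N/n)^{-1/2}\asymp\sqrt\gamma$.

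By (2) and (6), $\sqrt\theta\le1+(1-\epsilon/2)\sqrt\gamma$. The limit laws of (F1) give positive mass to $(1-\epsilon/4,\infty)$. That mass is lower semicontinuous in $\gamma_0$, so it exceeds a fixed $\alpha>0$ on the compact range of $\gamma$. Arguing along subsequences, w.h.p.

$$\sqrt{c_k}\ge1+(1-\epsilon/4)\sqrt\gamma\qquad\text{for }k=\lceil\alpha n\rceil.$$

Thus $c_k/\theta\ge1+c'\sqrt\gamma$ for a constant $c'>0$. By (6), $\sqrt{\ell/k}=o(\sqrt\gamma)$. So (5) holds with $\vartheta=(1+\delta)\theta$ if $c$ is small. Prop. 3.2 gives an index with $|x-y_a|^2\le C/\sqrt\gamma=o(n)$, and Lemma A.1 finishes the proof. $\square$

### A.4 Forced copying

*Proof of Theorem 3.3(i).* Prop. 3.1 and Lemma A.2 give the first claim. Let $\mathcal U$ be the set of examples that are not copied. Every output gives $\mathcal U$ weight $o(1)$. Since $\int\varphi_a\,d\rho=1$ for each $a$, we have $\int D\,d\rho=1$ and

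$$\frac{|\mathcal U|}N=\int D(x)\sum_{a\in\mathcal U}\pi_a(x)\,d\rho(x)=o(1).\qquad\square \tag{8}$$

*Proof of Theorem 3.3(ii).* Let $x_1,\dots,x_M$ be the columns of $W$, and write $L_\beta(W)$ for the loss. Let $L_\infty(W)$ be the loss of the *cell decoder*, which equals $x_i$ on cell $i$.

**Convergence.** Take a closed ball $\mathcal B\subset\mathbb R^n$ whose interior contains the data and all initial columns. By dominated convergence, $L_\beta\to L_\infty$ in $C^2(\mathcal B^M)$. For $L_\infty$, the velocity of column $i$ is $D(x_i)\sum_a\pi_a(x_i)(y_a-x_i)$. This points strictly inward on the boundary of $\mathcal B$. So $\mathcal B^M$ is invariant under (4) for large $\beta$.

The function $L_\beta$ is real-analytic. Apply (F6) to the flow and to its time-one map, cutting off the field away from $\mathcal B^M$. Every trajectory converges. For almost every start, the limit has zero gradient and positive semidefinite Hessian. By compactness, as $\beta\to\infty$ all such points in $\mathcal B^M$ come arbitrarily close to points with the same two properties for $L_\infty$.

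**Most columns are copies.** At such a point of $L_\infty$, put $\tau_{ai}=\varphi_a(x_i)/M$, so that $\sum_i\tau_{ai}=1$. The gradient and the $i$th diagonal block of the Hessian give

$$\sum_a\tau_{ai}(y_a-x_i)=0,\qquad \sum_a\tau_{ai}(1-\tau_{ai})(y_a-x_i)(y_a-x_i)^\top\preceq\theta\sum_a\tau_{ai}\,I. \tag{9}$$

If $\max_a\tau_{ai}\le\delta/(1+\delta)$, then $\pi(x_i)$ is $(1+\delta)\theta$-tight with mean $x_i$. By Lemma A.2, $x_i$ is then within $o(1)$ of an example. Since $\sum_{a,i}\tau_{ai}=N$, at most $N(1+\delta)/\delta$ columns fail this condition.

Finally, for large $\beta$ and uniformly on $\mathcal B^M$, the value $W\psi(z)$ is within $1/n$ of the column of its cell outside a set of mass $1/n$. $\square$

### A.5 Sharpness

**Lemma A.3** (Separated tight groups are stable)**.** Fix $\theta\ge1$ and let $\log N=o(n)$. Partition the examples into groups $G_i$ with means $\bar y_i$ and covariances at most $(1-1/n)\theta I$. Suppose that for $a\in G_i$ and $i'\ne i$,

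$$|y_a-\bar y_i|^2\le5n,\qquad |y_a-\bar y_{i'}|^2\ge\max\{n/2,\ \tfrac32|y_a-\bar y_i|^2\}.$$

Then for large $n$ there is a stable decoder that takes, with probability $|G_i|/N$, one value within $n^{-2}$ of $\bar y_i$.

*Proof.* Let $g_0$ equal $\bar y_i$ on a cell of mass $|G_i|/N$. Take $\|g-g_0\|_\infty\le n^{-2}$ and $z$ in cell $i$. The distance bounds and $N=e^{o(n)}$ give

$$\varphi_a(g(z))=\frac N{|G_i|}\big(1+O(n^{-3/2})\big)\quad(a\in G_i),$$
$$\varphi_a(g(z))\big(1+|y_a-g(z)|^2\big)\le e^{-cn}\quad(a\notin G_i).$$

At $g=g_0$ the first relative error is $O(e^{-cn})$. So the $L^2(\mu)$ gradient of $L$ at $g_0$, which is minus the right side of (3), is exponentially small.

The second derivative of $L$ at $g$ in a bounded direction $v$ is

$$\frac1N\sum_a\Big(\mathbb E_{q_a}|v|^2-\frac1\theta\operatorname{Var}_{q_a}\big(v\cdot(y_a-g)\big)\Big).$$

Bound the variance by the second moment, and use the estimates above and the covariance hypothesis. The result is at least $\|v\|_{L^2}^2/(2n)$. So $L$ is strongly convex on the ball.

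Minimize $L$ over the decoders in the ball that are constant on cells. By strong convexity the minimizer is exponentially close to $g_0$ in $L^2$. Cells have mass at least $1/N$, so it is exponentially close in the supremum norm, and it is interior. Its gradient is constant on cells and therefore vanishes. By convexity it minimizes $L$ on the whole ball. $\square$

*Proof of Theorem 3.4(i).* W.h.p. $|\xi_a|\le1.1\sqrt n$ and $|\xi_a-\xi_b|^2\ge n$ for all $a\ne b$.

**Small classes are copied.** Let $x$ be an output of a stable decoder and $\pi=\pi(x)$. Project on the line joining two centres. Tightness shows that the product of the two class weights is at most $\theta/(49n)$. So one class has weight $1-O(1/n)$. Conditioned on that class, $\pi$ is $(1+O(1/n))\theta$-tight, by the law of total variance.

If that class has $\alpha_j<1$, Lemma A.2 applied to it gives an example with $\pi_a=1-o(1)$. By (7), $x$ copies that example. So in all cases $\pi$ gives weight $o(1)$ to the uncopied examples of the small classes, and (8) applies.

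**Large classes need not be.** Make each class with $\alpha_j>1$ one group, and each other example its own group. By (F1), a large class has covariance at most $((1+\sqrt{n/N_j})^2+o(1))I$. This is below $\theta I$ by a constant margin. Each example is within $2.2\sqrt n$ of its own group mean and at least $7.8\sqrt n$ from the group means of other classes. So Lemma A.3 applies. The mean of a large class is within $O(1)$ of its centre, while $|\xi_a|^2\ge n/2$ w.h.p., so the output near that mean is not a copy. $\square$

*Proof of Theorem 3.4(ii).* Fix $t>0$ with $\mathbb P(\mathcal N(0,1)>t)<\epsilon/2$. Let $G=\{a:|\xi_a|^2\le n+t\sqrt{2n}\}$ be one group, and let the other examples be singletons. W.h.p. $|G|\ge\max\{1-\epsilon,\frac13\}N$.

Given $G$, its members are independent, rotation invariant and uniformly sub-Gaussian. By the central limit theorem and uniform integrability, their covariance is at most $(1-c/\sqrt n)I$ for some $c=c(t)>0$. By (F3), their sample second moment differs from it by $O_P(\sqrt{n/N})=o_P(n^{-1/2})$. This gives the covariance hypothesis of Lemma A.3, and shows that the mean of $G$ has norm at most 1.

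W.h.p. all $|\xi_a|^2=(1+o(1))n$ and all $|\xi_a-\xi_b|^2=(2+o(1))n$. This gives the distance hypotheses. In the resulting stable decoder only the singletons are copied. $\square$

### A.6 An invariant set of outputs

We now work under the hypotheses of Thm. 3.5. Split $y_a=(u_a,\zeta_a)$ along $V\oplus V^\perp$. The $u_a$ have a fixed law with Gaussian tails. The $\zeta_a$ are standard Gaussian and independent of them. Put

$$U=2\sqrt{\log N},\qquad \Lambda=\exp\big((\log N)^{2/3}\big),\qquad \kappa=\gamma^{1/4}.$$

Since $\gamma\le N^{-\epsilon/(1+\epsilon)}$, we have $\Lambda^C\kappa\to0$ for every constant $C$. W.h.p. $|u_a|\le U$ and $n/2\le|\zeta_a|^2\le2n$ for all $a$.

Let $e_j$ be the sines and cosines of period $4U$ in each coordinate of $\mathbb R^r$, with integer frequency vectors $\nu_j$. Let $\lambda_j\propto(1+|\nu_j|)^{-r-1}$ sum to one. Take $f$ smooth on the cube $[-2U,2U]^r$. Multiplying by a smooth cutoff and integrating by parts $r+1$ times gives

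$$f=\sum_j\lambda_jf_je_j\ \text{ on }\{|u|\le U\},\qquad |f_j|\le CU^{r+1}\|f\|_{C^{r+1}}. \tag{10}$$

Let $\chi$ clip a real number to $[-\kappa,\kappa]$. Define

$$T_{j,0}=\frac1N\sum_ae_j(u_a)\zeta_a,\qquad T_{j,1}(h)=\frac1N\sum_ae_j(u_a)(\zeta_a\zeta_a^\top-I)h,$$
$$T_{j,d}(h_1,\dots,h_d)=\frac1N\sum_ae_j(u_a)\,\zeta_a\prod_{l\le d}\chi(\zeta_a\cdot h_l)\qquad(d\ge2).$$

Let $B_0$ be the ball of radius $N^{-1/2}$ in $V^\perp$. For a nonempty symmetric compact convex $K\subset V^\perp$, form the Minkowski sum

$$\mathcal T(K)=\Lambda B_0+\sum_j\lambda_j\sum_{d\ge0}\Lambda^{d+1}\operatorname{conv}\big(\pm T_{j,d}(K^d)\big). \tag{11}$$

It converges because $\Lambda\kappa<1/2$.

**Lemma A.4** (The invariant set is nearly orthogonal to every example)**.** W.h.p. there is such a set $K$ with $\mathcal T(K)=K$ and

$$|h|\le\kappa,\qquad|\zeta_a\cdot h|\le\kappa\qquad\text{for all }h\in K\text{ and all }a.$$

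In particular the clipping is inactive on $K$.

*Proof.* **Good data.** Call a data set good if

$$\Big\|\frac1N\sum_a\zeta_a\zeta_a^\top\Big\|\le2,\qquad \sum_j\lambda_j\big(|T_{j,0}|+\|T_{j,1}\|\big)\le\Lambda\sqrt\gamma.$$

By (F3) and $\mathbb E|T_{j,0}|\le\sqrt\gamma$, the second sum has expectation $O(\sqrt\gamma)$. Replacing one $\zeta_b$ by zero changes it by at most $4\gamma$, and cannot increase the first norm. So, by (F1) and Markov's inequality, w.h.p. the data and all $N$ such modifications are good.

**The fixed point.** On good data, for $d\ge2$, the map $T_{j,d}$ is $2\kappa^{d-1}$-Lipschitz in each argument. Indeed, the matrix with rows $\zeta_a$ has norm at most $\sqrt{2N}$ and is applied twice, and the other clipped factors contribute $\kappa^{d-1}$. So $T_{j,d}$ is $2\sqrt d\,\kappa^{d-1}$-Lipschitz on $K^d$. Put

$$\varrho=\Lambda^3\sqrt\gamma+2\sum_{d\ge2}d^{3/2}\Lambda^{d+1}\kappa^{d-1}.$$

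For large $n$, $\varrho\le1/2$. The map $\mathcal T$ is $\varrho$-Lipschitz in the Hausdorff distance $d_H$, so it has a unique fixed point $K$.

For $d\ge1$ the image $T_{j,d}(K^d)$ is already symmetric. So (F4) gives

$$\operatorname{gw}(K)\le\Lambda\sqrt\gamma+\Lambda^2\sqrt\gamma+\varrho\operatorname{gw}(K).$$

Hence $\operatorname{gw}(K)\le4\Lambda^2\sqrt\gamma$ and $\sup_K|h|\le6\Lambda^2\sqrt\gamma\le\kappa$.

**Leaving one example out.** Let $K^b$ be the fixed point for the data with $\zeta_b$ replaced by zero, or $\{0\}$ if those data are not good. It obeys the same bounds and is independent of $\zeta_b$. By (F4) with $t=2\sqrt{\log N}$ and a union bound, w.h.p.

$$\sup_{h\in K^b}|\zeta_b\cdot h|\le\Lambda^3\sqrt\gamma\le\kappa\qquad\text{for all }b.$$

On $K^b$, restoring $\zeta_b$ therefore changes $T_{j,d}$ by at most $\kappa^d|\zeta_b|/N$, for every $d\ge0$. So $d_H(\mathcal T(K^b),K^b)\le2\Lambda|\zeta_b|/N$. By contraction, $d_H(K,K^b)\le4\Lambda|\zeta_b|/N$. It follows that

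$$\sup_{h\in K}|\zeta_b\cdot h|\le\Lambda^3\sqrt\gamma+8\Lambda\gamma\le\kappa.\qquad\square$$

### A.7 Training never leaves the set

Split a decoder as $g=(p,h)$. Let $\mathcal G$ be the set of decoders with $|p|\le R'$ and $h\in K$ everywhere. The constant $R'>R$ is chosen below. For $g\in\mathcal G$ put

$$A(u)=\int e^{(u\cdot p-|g|^2/2)/\theta}\,d\mu,\qquad w_z(u)=\frac{e^{(u\cdot p(z)-|g(z)|^2/2)/\theta}}{A(u)}.$$

Then $\int w_z\,d\mu(z)=1$. With $\sigma_a(z)=\zeta_a\cdot h(z)/\theta$, Lemma A.4 gives

$$\varphi_a(g(z))=\frac{w_z(u_a)\,e^{\sigma_a(z)}}{\int w_{z'}(u_a)\,e^{\sigma_a(z')}\,d\mu(z')}=w_z(u_a)\big(1+O(\kappa)\big). \tag{12}$$

The functions $\log A$ and $\log w_z$ are bounded at $u=0$. Their derivatives of orders $1$ to $r+1$ are bounded by constants, because those of $\log A$ are cumulants of the bounded variable $p/\theta$.

So $\log A$, $w_z$, $uw_z$ and $w_zw_{z'}$ lie in fixed families that are locally equicontinuous and have the integrable envelope $e^{C(1+|u|)}$. By Arzelà–Ascoli and the law of large numbers, their sample means over the $u_a$ converge to their expectations, uniformly in $g$, $z$ and $z'$. In particular, w.h.p.

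$$\bar w(z):=\frac1N\sum_aw_z(u_a)\ge c,\qquad Q(z,z'):=\frac1N\sum_aw_z(u_a)w_{z'}(u_a)\le C. \tag{13}$$

**Lemma A.5** (Decoders in $\mathcal G$ do not overfit)**.** W.h.p., uniformly over $g\in\mathcal G$, both $L(g)$ and $L_{\rm test}(g)$ equal $\frac12\mathbb E|y|^2-\theta\,\mathbb E\log A(u)+o(1)$.

*Proof.* The loss of an example $y=(u,\zeta)$ is

$$\tfrac12|y|^2-\theta\log A(u)-\theta\log\int w_z(u)\,e^{\zeta\cdot h(z)/\theta}\,d\mu(z).$$

On a training example the last term is $O(\kappa)$. On a fresh example its expectation is $O(\kappa^2)$, by Jensen's inequality applied once over $z$ and once over $\zeta$. The sample mean of $|y_a|^2$ is within $O_P(\sqrt\gamma)$ of its expectation. The middle term converges uniformly. $\square$

**Lemma A.6** (Invariance)**.** There is a constant $R'$ such that w.h.p. the following holds. Let $g_t$ have an admissible start, solve (3) up to a continuous additive error of supremum norm at most $N^{-1/2}$, and satisfy $L(g_t)\le L(g_0)+1$. Then $g_t\in\mathcal G$ for all $t$.

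*Proof.* We show that as long as the path has stayed in $\mathcal G$, it satisfies $|p|\le R'-1$ and $h\in K/2$. The path is continuous in the supremum norm and $K$ contains $\Lambda B_0$. So the path starts in $\mathcal G$ and can never leave.

**The signal part.** In this step the constants $C_0,\dots,C_3$ do not depend on $R'$. At an admissible start, $\log A(u)\ge-(R|u|+R^2)/\theta$. Lemma A.5 and the loss bound therefore give $\mathbb E\log\big(e^{-|u|^2/2\theta}A(u)\big)\ge-C_0$ along the path. By Jensen's inequality,

$$\int\mathbb E\,e^{-|u-p(z)|^2/2\theta}\,d\mu(z)\ge e^{-C_0}.$$

The integrand is at most one and tends to zero as $|p(z)|\to\infty$. Hence $\mu(|p|\le C_1)\ge1/C_1$, and

$$e^{-C_2(1+|u|)}\le A(u)\le e^{|u|^2/2\theta}.$$

Let $\bar u(v)$ be the mean of the density proportional to $e^{v\cdot u-|u|^2/2}/A(u)$. The last display gives $|\bar u(0)|\le C_3$. The Jacobian of $\bar u$ is the covariance of that density. Since $\log A$ is convex, (F5) shows that $\bar u$ is 1-Lipschitz.

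Given the signal $s$, we have $u\sim\mathcal N(s,I)$. So $\mathbb E[uw_z]/\mathbb E[w_z]$ is an average of $\bar u(s+p(z)/\theta)$ over $|s|\le R$. Its norm is at most $C_3+R+|p(z)|/\theta$. Choose

$$R'=1+\frac{\theta\,(C_3+R+1)}{\theta-1}.$$

If $|p(z)|\ge R'-1$, then (3), (12) and the uniform law of large numbers give

$$\partial_t|p(z)|\le-\mathbb E[w_z]+o(1)<0.$$

So $|p|\le R'-1$ is preserved.

**The noise part.** Expand (12) as

$$\varphi_a(g(z))=w_z(u_a)\,e^{\sigma_a(z)}\sum_{i\ge0}\Big(-\int w_{z'}(u_a)\big(e^{\sigma_a(z')}-1\big)\,d\mu(z')\Big)^i.$$

The part of degree $d$ in $\sigma_a$ is an integral of terms $f(u_a)\prod_{l\le d}\zeta_a\cdot h(z_l)$ against a signed measure that does not depend on $a$. Each $f$ is a product of at most $d+1$ of the functions $w_{z'}$. The total variation of the measure is at most the coefficient of $t^d$ in $e^t/(2-e^t)$. Evaluating at $t=1/2$ bounds this coefficient by $5\cdot2^d$.

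Insert (10) for each $f$. The derivative bounds on $\log w_z$ give

$$5\cdot2^d\,|f_j|\le\Lambda_0^{d+1},\qquad \Lambda_0=e^{C\sqrt{\log N}}.$$

Put $\varepsilon=\Lambda_0/\Lambda$, which tends to zero. For $d\ne1$, the contribution of degree $d$ to $\frac1N\sum_a\varphi_a\zeta_a$ then lies in

$$\varepsilon\sum_j\lambda_j\Lambda^{d+1}\operatorname{conv}\big(\pm T_{j,d}(K^d)\big).$$

For $d=1$ the same holds after the identity is split off from $\zeta_a\zeta_a^\top$. The part split off is $\theta^{-1}(\bar wh-Qh)$, where $Q$ acts as an integral operator on $L^2(\mu)$. By (11) and $\mathcal T(K)=K$, the flow therefore reads

$$\partial_th=-\eta_th-\theta^{-1}Q_th+\mathcal E_t,\qquad \mathcal E_t(z)\in\varepsilon K. \tag{14}$$

The allowed error lies in $B_0$ and is included in $\mathcal E_t$. By (12) and (13), the damping satisfies

$$\eta_t(z)=D(g(z))-\bar w(z)/\theta=\bar w(z)\big(1-1/\theta+O(\kappa)\big)\ge c.$$

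The ridge enters here, through $\theta>1$.

Fix $v\in V^\perp$. Put $S=\sup_{h\in K}v\cdot h$ and $f_t=v\cdot h_t$. Then $f_t$ solves the scalar form of (14) with forcing at most $\varepsilon S$. Also $|f_0|\le\varepsilon S$, because $B_0\subset K/\Lambda$. The operator $Q_t$ is positive semidefinite, so

$$\tfrac12\tfrac d{dt}\|f_t\|_{L^2}^2\le-c\|f_t\|_{L^2}^2+\varepsilon S\|f_t\|_{L^2}.$$

Hence $\|f_t\|_{L^2}\le C\varepsilon S$ at all times. By (13), $|Q_tf_t|\le C\varepsilon S$ pointwise. At each $z$, (14) is now a scalar equation with damping at least $c$ and forcing at most $C\varepsilon S$. So $|f_t(z)|\le C\varepsilon S\le S/2$. This holds for every $v$, and $K$ is closed and convex. Therefore $h_t(z)\in K/2$. $\square$

*Proof of Theorem 3.5.* **(i) and (ii).** The free flow decreases $L$, so Lemma A.6 applies to it.

For the network, use the invariant set $\mathcal B^M$ and the convergence $L_\beta\to L_\infty$ of App. A.4. For large gain, the cell decoder with the network's weights solves (3) up to error $N^{-1/2}$, and its loss never exceeds its initial value by more than 1. By Lemma A.6 it stays in $\mathcal G$. The network's values are convex combinations of its columns, so the network lies in $\mathcal G$ too.

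Outputs of decoders in $\mathcal G$ have $|h|\le\kappa$, while $|\zeta_a|^2\ge n/2$. This proves (i). Lemma A.5 and the decrease of $L$ prove (ii).

**(iii)** Argue as in App. A.4, on the compact set of weights whose cell decoder lies in $\mathcal G$. For large gain, almost every limit is arbitrarily close to a point of that set satisfying (9). There (12) gives $\tau_{ai}\le\Lambda/M=o(1)$. So every $\pi(x_i)$ is $(\theta+o(1))$-tight with mean $x_i$.

The residual second moment of the cell decoder is the average of these covariances with the weights $D(x_i)/M$, which sum to one. The network's residual second moment converges to that of its cell decoder as $\beta\to\infty$, uniformly on the compact set.

**(iv)** Every compactly supported $\rho$ is realized by some decoder. At a global minimizer, moving a small amount of mass to any point $x$ cannot lower $L$. So $D\le1$ everywhere (Lindsay, 1983). Since $\int D\,d\rho=1$, we get $D=1$ at every output.

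From $D(y_a)\le1$ we get $Z_a\ge1/N$. From $D(x)=1$ we get an index $a$ with $\varphi_a(x)\ge1$. Hence $|x-y_a|^2\le2\theta\log N=o(n)$. A global minimizer is stable, so Prop. 3.1 and Lemma A.1 give $|x-y_a|=o(1)$. $\square$
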